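# A Tight Square-Root Limit on Adaptive Rounds in Single-Copy Tomography at Polynomial Copy Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential advantage for adaptive quantum state tomography shows that some feedback is needed, but not how often the experimenter must stop and look at the data. We determine the worst case of this quantity over all families of $n$-qubit states, for single-copy measurements, trace-distance loss, and unrestricted classical computation. Every $M$-copy protocol can be replaced by an $N$-copy protocol with the same allowed measurements and only $O(1+\sqrt{nM/\log N})$ rounds, provided $N$ exceeds a fixed polynomial in $nM$. The error grows by at most a factor of three, and the failure probability from $1/4$ to $1/3$. Conversely, for sufficiently large $M\le N\le 2^{n/200}$, we construct a family of separable states that $M$ adaptive Pauli basis measurements identify exactly. Learning it from $N$ copies requires $\Omega(\min\{M,\sqrt{nM/\log N}\})$ rounds, even with arbitrary single-copy measurements. The upper bound runs the given protocol on a maximum-entropy model of the state and uses real copies only to correct the model. The lower bound uses a chain of hidden Pauli bases, each of which unlocks the next.

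## 1 Introduction

### 1.1 Overview

Adaptive quantum state tomography consumes two resources: copies of the unknown state, and rounds of feedback in which the data are processed and new settings are chosen. Goldar, Qin, Zhu, Gong, and Wakin [1] showed that copies can be a very poor substitute for feedback. Their prefix/tree family of $n$-qubit states carries a trail of "breadcrumbs" leading to a hidden Pauli basis. At constant signal strength, a protocol that follows the trail in $n$ stages uses $\widetilde O(n^3)$ copies, while any one-round Pauli protocol needs $\Omega(3^n)$.

We ask how long such a trail can be. A protocol with $M$ copies may adapt after every shot. Is there a family for which essentially all of this feedback is needed, so that far fewer than $M$ rounds force a superpolynomial increase in copies?

When $M$ is much larger than $n$, no such family exists, as long as a constant-factor loss of accuracy is allowed. For a copy budget $N$ between a fixed polynomial in $nM$ and $2^{n/200}$, the largest number of rounds that a family can require is

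$$
\Theta\Big(\min\Big\{M,\ \sqrt{nM/\log N}\Big\}\Big).
$$

The upper bound holds for every set of allowed single-copy measurements. It is attained for every such set that contains the Pauli bases. For example, among families learnable from $n^3$ copies, the most sequential ones need $\Theta(n^2/\sqrt{\log n})$ rounds under any sufficiently large polynomial budget.

The difficulty in the upper bound is that each setting may depend arbitrarily on the previous outcomes, and each outcome may carry $n$ random bits. Even the next setting can then be impossible to guess. We therefore never run the original protocol on the unknown state. We generate an artificial transcript, which may be statistically far from a real one but leads to an estimate of comparable quality.

### 1.2 Related Work

One line of work compares one round with unrestricted adaptivity. With arbitrary single-copy measurements, adaptivity gives no improvement for trace-distance tomography of general states [3], but it helps for stabilizer states [4]. The exponential separation of [1] was extended in [2] to non-adaptive learners with global single-copy measurements, using a family that is learned in two rounds. Our lower bound allows the same global measurements and excludes a number of rounds that is optimal up to a constant factor.

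Round tradeoffs have also been studied for particular tasks, such as Gaussian state tomography [5]. A recent hierarchy [6] concerns feed-forward within one copy, which our lower bound grants to the learner for free. We are not aware of an earlier theorem that reduces the rounds of an arbitrary tomography protocol.

The closest technique comes from classical parallel sampling [7, 8]. In particular, Anari et al. [8] obtain a square-root number of rounds by speculating on whole sequences and charging failed speculations to an entropy budget. We use that idea. Their sampler has an oracle for conditional probabilities and may reorder the coordinates. Here the order is fixed, and individual outcome probabilities may be too small to estimate. We replace the oracle by ideas from the learnability of quantum states [9, 10], together with the Pythagorean inequality for entropy maximization [11].

Finally, the hard family combines pointer chasing, a standard source of round hierarchies [12, 13], with information locking [14] and coset coding [15]. The Pauli second-moment estimate used to analyze it is standard for hidden-Pauli problems [16, 2].

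### 1.3 Contributions and Paper Organization

We prove a round-compression theorem for arbitrary single-copy tomography protocols and a matching lower bound. The lower bound also holds on average over the family. Section 2 states the results, and Section 3 introduces the hard family. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses what remains open.

## 2 Problem Setup and Main Results

### 2.1 Measurement model and protocol classes

Let $D=2^n$. An *architecture* $\mathcal B$ is a set of POVMs on $\mathbb C^D$, each with finitely many outcomes. Measuring a fresh copy of $\rho$ in setting $b\in\mathcal B$ gives outcome $o$ with probability $\operatorname{Tr}(\Pi_o^{(b)}\rho)$. The Pauli architecture is $\{X,Y,Z\}^n$, with outcomes in $\{0,1\}^n$.

In each *round*, a protocol chooses a list of settings, using its private randomness and the data from earlier rounds. It then measures one copy in each listed setting. A non-adaptive protocol has one round. Bounds on rounds and on total copies must hold for every sequence of outcomes. Classical computation is unrestricted.

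### 2.2 Success criterion and notation

Write $d_{\rm tr}(\rho,\tau)=\frac12\|\rho-\tau\|_1$. As in [1], the family $\mathcal F$ is known to the learner. A protocol that outputs a density matrix $\widehat\rho$ is *$(\varepsilon,\eta)$-accurate over $\mathcal F$* if

$$
\sup_{\rho\in\mathcal F}\mathbb P_\rho\big[d_{\rm tr}(\widehat\rho,\rho)>\varepsilon\big]\le\eta .
$$

The case $\varepsilon=0$ is exact identification.

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the operator norm, $\mathsf S$ for von Neumann entropy, and $\mathrm{KL}$ for classical or quantum relative entropy. The *entropy deficit* of $\rho$ is $n-\mathsf S(\rho)/\log 2$. It is always at most $n$. It is at most $1$ for the states in the concrete separation of [1], since they satisfy $\rho\preceq 2I/D$.

### 2.3 Main results

The first theorem limits how sequential any family can be.

**Theorem 1 (Round compression).** *There is a universal constant $C_0$ with the following property. Let $\mathcal F$ be a family of $n$-qubit states with entropy deficit at most $\kappa\in(0,n]$. Suppose an $M$-copy protocol with architecture $\mathcal B$ is $(\varepsilon,\eta)$-accurate over $\mathcal F$, where $\varepsilon\ge0$ and $\eta\le1/4$. Then for every $\delta\in(0,1/2)$ and $\Lambda\ge e^2$ there is a $(3\varepsilon,\eta+\delta)$-accurate protocol with architecture $\mathcal B$ that uses at most*

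$$
5\sqrt{\frac{\kappa M}{\log\Lambda}}+\log_2\frac{24}{\delta}\quad\text{rounds and}\quad\Big(\frac{nM\Lambda}{\delta}\Big)^{C_0}\ \text{copies.}
$$

*If $\mathcal F$ is finite, $3\varepsilon$ can be replaced by $\varepsilon$ at the cost of a factor $\log(2|\mathcal F|)$ in the copy bound.*

The second theorem gives a family that is this sequential.

**Theorem 2 (Round lower bound).** *There is a universal constant $c_0>0$ with the following property. For all integers $5120\le M\le N\le2^{n/200}$ there is a finite family $\mathcal F$ of fully separable $n$-qubit states such that:*

1. *an adaptive Pauli basis protocol identifies every member exactly from $M$ copies, with probability at least $3/4$;*
2. *every protocol with arbitrary single-copy POVMs, at most $N$ copies, and at most $c_0\min\{M,\sqrt{nM/\log N}\}$ rounds achieves $d_{\rm tr}(\widehat\rho,\rho)\le1/4$ with probability at most $1/N$ when $\rho$ is uniform over $\mathcal F$.*

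To combine them, let $R^\star_{\mathcal B}(n,M,N)$ be the least $R$ such that, for every $\mathcal F$ and $\varepsilon\ge0$, an $(\varepsilon,1/4)$-accurate $M$-copy protocol can always be replaced by a $(3\varepsilon,1/3)$-accurate protocol with $N$ copies and $R$ rounds. Both protocols use the architecture $\mathcal B$.

**Corollary 1 (Tight tradeoff).** *There is a universal constant $C_1$ such that, if $\mathcal B$ contains the Pauli bases, $M\ge5120$, and $(nM)^{C_1}\le N\le2^{n/200}$, then*

$$
R^\star_{\mathcal B}(n,M,N)=\Theta\Big(\min\Big\{M,\sqrt{nM/\log N}\Big\}\Big),
$$

*with universal implied constants.*

**Informal summary.** In each round, the compressed protocol tries to advance $L$ steps of the original one. A failure costs, on average, about $(\log N)/L$ of the entropy of its model of the state. The model starts with $n$ bits of entropy, so there are about $M/L+nL/\log N$ rounds. Optimizing $L$ gives the square root.

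## 3 The Chained-Lock Family and Intuition

### 3.1 A lock whose key is a Pauli basis

Fix an integer $\ell\ge1$ and put $w=64\ell$. Choose $\mathsf H\in\mathbb F_2^{2\ell\times w}$ such that $u^{\mathsf T}\mathsf H$ has Hamming weight at least $16\ell$ for every $u\ne0$. Such a matrix exists: by Hoeffding's inequality and a union bound, a uniformly random one fails with probability at most $4^\ell e^{-8\ell}<1$. In particular, $\mathsf H$ has full row rank.

For a *key* $z\in\{X,Y,Z\}^w$ and a *message* $s\in\mathbb F_2^{2\ell}$, define

$$
\Gamma_{z,s}=\sum_{x:\,\mathsf Hx=s}\Pi_x^{(z)},\qquad
\lambda_{z,s}=2^{-(w-2\ell)}\,\Gamma_{z,s}.
$$

The *lock* $\lambda_{z,s}$ is a mixture of product states on $w$ qubits. Measuring it in basis $z$ reveals $s=\mathsf Hx$ with certainty. Without the key, it is almost indistinguishable from the maximally mixed state.

For a POVM $b$, let $\mathrm{TV}_b(\rho,\tau)$ be the total variation distance between its outcome laws on $\rho$ and $\tau$.

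**Lemma 1 (Locking).** *Fix a message $s$, a state $\xi$ on any number of additional qubits, and a POVM $b$ on the joint system. For a uniformly random key $z$,*

$$
\mathbb E_z\,\mathrm{TV}_b\big(\lambda_{z,s}\otimes\xi,\ 2^{-w}I\otimes\xi\big)\le\tfrac12\,3^{-\ell}.
$$

*Proof.* Absorbing $\xi$ into the measurement gives a POVM on $w$ qubits. Write its elements as $2^w\pi_o\mu_o$, where $\pi$ is a probability vector and each $\mu_o$ is a state.

Let $P_{z,u}$ be the Pauli string that agrees with $z$ on the support of $u^{\mathsf T}\mathsf H$ and is the identity elsewhere. Fourier expansion of the indicator of $\mathsf Hx=s$ gives

$$
\lambda_{z,s}=2^{-w}\sum_{u\in\mathbb F_2^{2\ell}}(-1)^{u\cdot s}P_{z,u}.
$$

The total variation distance is therefore at most $\frac12\sum_o\pi_o\sum_{u\ne0}|\operatorname{Tr}(\mu_oP_{z,u})|$.

Fix $u\neq0$, and let $y\ge16\ell$ be the size of that support. Then $P_{z,u}$ is uniform over $3^y$ Pauli strings on those $y$ qubits. The squared Pauli expectations of a $y$-qubit state sum to at most $2^y$, so $\mathbb E_z\operatorname{Tr}(\mu_oP_{z,u})^2\le(2/3)^y$. By Cauchy–Schwarz, the expected distance is at most $\frac12\,4^\ell(2/3)^{8\ell}\le\frac12\,3^{-\ell}$. ∎

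### 3.2 The family

Fix integers $q\ge1$ and $K\ge2$ with

$$
64K\le2^\ell,\qquad 65\ell q\le n,\tag{1}
$$

and put $T=qK$. The hidden index is a sequence of keys $\mathbf z=(z_1,\dots,z_T)$. The initial key $z_0=(X,\dots,X)$ is public. Cut each key $z$ into 64 blocks of $\ell$ symbols. Encoding each symbol by two bits turns the blocks into messages $s_1(z),\dots,s_{64}(z)\in\mathbb F_2^{2\ell}$.

*Stage* $t$ consists of the 64 locks $\lambda_{z_{t-1},s_c(z_t)}$, which store $z_t$ under the key $z_{t-1}$. There are $q$ registers, each with $\ell$ label qubits and $w$ lock qubits. Register $i$ serves the stages $t(i,j)=(i-1)K+j$ for $1\le j\le K$. Define

$$
\rho_{\mathbf z}=\bigotimes_{i=1}^q\Bigg(\frac1{64K}\sum_{j=1}^K\sum_{c=1}^{64}|j,c\rangle\langle j,c|\otimes\lambda_{z_{t(i,j)-1},\,s_c(z_{t(i,j)})}\Bigg).\tag{2}
$$

The labels $|j,c\rangle$ are distinct computational basis states, and any remaining qubits are maximally mixed. The *chained-lock family* consists of all the states $\rho_{\mathbf z}$. Each is fully separable.

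### 3.3 Why the trail is cheap to follow

**Lemma 2 (Sequential recovery).** *An adaptive Pauli basis protocol recovers $\mathbf z$ from $1280\,qK^2$ copies with probability at least $3/4$.*

*Proof.* Suppose $z_{t-1}$ is known, where $t=t(i,j)$. Measure the lock qubits of register $i$ in basis $z_{t-1}$ and all other qubits in basis $Z$. For each $c$, the label of this register is $(j,c)$ with probability $1/(64K)$, and the shot then reveals $s_c(z_t)$ without error. Collecting all 64 messages takes $64K\sum_{c=1}^{64}1/c\le320K$ shots in expectation. Sum over the $qK$ stages and apply Markov's inequality. ∎

Thus $M$ copies suffice for a trail of length $T=qK\asymp\sqrt{qM}$. Locks that resist $N$ copies need only $\ell=O(\log N)$, which leaves room for $q\asymp n/\log N$ registers. This gives $T\asymp\sqrt{nM/\log N}$. The next section shows that no other design does better.

## 4 Round-Compression Upper Bound

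We use two standard facts. The first is the matrix Hoeffding inequality [17, Theorem 1.3]. It implies that i.i.d. Hermitian $p\times p$ matrices with $\|Y_i\|\le1$ satisfy

$$
\mathbb P\Big[\Big\|\frac1m\sum_{i=1}^mY_i-\mathbb EY_1\Big\|>s\Big]\le2p\,e^{-ms^2/32}.\tag{3}
$$

The second is that a measurement cannot increase relative entropy [18].

### 4.1 The simulation

Fix a deterministic protocol, padded to use exactly $M$ copies. A *history* $h$ is a sequence of $|h|\le M$ outcomes, and it is *complete* if $|h|=M$. An incomplete history determines the next setting $b(h)$. Put $p_\tau(o\mid h)=\operatorname{Tr}(\Pi_o^{(b(h))}\tau)$, and let $h^{\rm real}$ be the complete history obtained by running the protocol on $\rho$.

Whether an estimate is good depends on the unknown state. We model this by a payoff that is linear in an auxiliary state $\omega$, which the simulation neither knows nor measures.

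**Proposition 1 (Simulation).** *For each complete history $h$, let $W_h$ be a known $d\times d$ matrix with $0\preceq W_h\preceq I$. Let $\kappa\in(0,n]$, $\delta\in(0,1/2)$, and $\Lambda\ge e^2$. There is a protocol with the same architecture that outputs a complete history $h^{\rm sim}$ satisfying*

$$
\big|\mathbb E\operatorname{Tr}(W_{h^{\rm sim}}\omega)-\mathbb E\operatorname{Tr}(W_{h^{\rm real}}\omega)\big|\le\delta
$$

*for every $\rho$ of entropy deficit at most $\kappa$ and every state $\omega$ on $\mathbb C^d$. It uses at most $R_0=5\sqrt{\kappa M/\log\Lambda}+\log_2(6/\delta)$ rounds and $(nM\Lambda/\delta)^{C}\log(2d)$ copies, where $C$ is universal.*

Set $E_h=W_h$ for complete histories. For incomplete histories, define recursively

$$
E_h=\sum_o\Pi_o^{(b(h))}\otimes E_{ho},\qquad G_h(\tau)=\sum_op_\tau(o\mid h)\,E_{ho}.
$$

By induction, $0\preceq E_h\preceq I$. These matrices have dimension at most $D^Md$, and they can be computed without knowing $\rho$. The affine map $G_h$ records all that matters about the next outcome for the final payoff.

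Choose the parameters

$$
a=\log\Lambda,\qquad x=\sqrt{2\kappa M/a},\qquad L=\lceil M/x\rceil,\qquad\gamma=\frac{\delta}{9\Lambda M^2},
$$

$$
m=\Big\lceil\frac{32}{\gamma^4}\log\frac{12MD^2}{\delta}\Big\rceil,\qquad
k=\Big\lceil\frac{32}{\gamma^2}\log\frac{12MmD^Md}{\delta}\Big\rceil .
$$

The simulation maintains a history $h_r$, a nonempty compact convex set of states $\mathcal C_r$, and the maximum-entropy element $\tau_r$ of $\mathcal C_r$. Initially $h_0$ is empty, $\mathcal C_0$ is the set of states with entropy deficit at most $\kappa$, and $\tau_0=I/D$.

While $h_{r-1}$ is incomplete, put $L_r=\min\{L,M-|h_{r-1}|\}$. For an extension $g$ of $h_{r-1}$, let $P_r(g)$ be the probability of generating the added outcomes one at a time from $p_{\tau_{r-1}}$. Round $r$ has four steps.

1. **Speculate.** Let $\nu_r(g)=P_r(g)/L_r$. This is a probability distribution on the extensions of $h_{r-1}$ by $0,1,\dots,L_r-1$ outcomes. Draw $g_1,\dots,g_m$ independently from $\nu_r$.

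2. **Measure.** For each $i$, measure $k$ copies of $\rho$ in setting $b(g_i)$. Let $\widehat G_i$ be the average of $E_{g_io}$ over the $k$ observed outcomes $o$.

3. **Update.** Set
$$
\mathcal C_r=\{\tau\in\mathcal C_{r-1}:\|G_{g_i}(\tau)-\widehat G_i\|\le\gamma\text{ for all }i\},
$$
or $\mathcal C_r=\mathcal C_{r-1}$ if this set is empty. Compute $\tau_r$, and define $Q_r$ like $P_r$, with $\tau_r$ in place of $\tau_{r-1}$.

4. **Advance.** Starting from $g=h_{r-1}$, repeatedly append an outcome drawn from $p_{\tau_r}(\cdot\mid g)$. Stop after $L_r$ outcomes, or as soon as $Q_r(g)>\Lambda P_r(g)$. Call the result $h_r$.

Only Step 2 uses real copies, and its settings are all chosen before any of its outcomes is seen. Step 4 appends at least one outcome, so the simulation ends within $M$ rounds. Let $\mathcal G_r$ denote everything generated before Step 4 of round $r$.

### 4.2 Counting the rounds

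We first recall the Pythagorean inequality, with its short proof.

**Lemma 3 (Entropy budget).** *For every run of the simulation, $\sum_r\mathrm{KL}(\tau_r\|\tau_{r-1})\le\kappa\log2$.*

*Proof.* For $s\in(0,1)$, the state $\mu_s=(1-s)\tau_{r-1}+s\tau_r$ lies in $\mathcal C_{r-1}$. Hence

$$
\mathsf S(\tau_{r-1})\ge\mathsf S(\mu_s)=(1-s)\big[\mathsf S(\tau_{r-1})+\mathrm{KL}(\tau_{r-1}\|\mu_s)\big]+s\big[\mathsf S(\tau_r)+\mathrm{KL}(\tau_r\|\mu_s)\big].
$$

Dropping the first relative entropy gives $\mathrm{KL}(\tau_r\|\mu_s)\le\mathsf S(\tau_{r-1})-\mathsf S(\tau_r)$. Let $s\to0$. By lower semicontinuity, the same bound holds for $\mathrm{KL}(\tau_r\|\tau_{r-1})$. The sum over $r$ telescopes, and every $\tau_r$ lies in $\mathcal C_0$. ∎

**Lemma 4 (Few rounds).** *With probability at least $1-\delta/3$, the simulation ends within $R_0$ rounds.*

*Proof.* If $x\ge M$, then $M\le R_0$ and there is nothing to prove. Assume $x<M$, so that $L\le2M/x$.

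Let $Z_r=Q_r(h_r)/P_r(h_r)$. This ratio is finite, because Lemma 3 implies that the support of $\tau_r$ lies in that of $\tau_{r-1}$. Each outcome appended in Step 4 increases $\log(Q_r/P_r)$, in conditional expectation, by

$$
\mathrm{KL}\big(p_{\tau_r}(\cdot\mid g)\,\|\,p_{\tau_{r-1}}(\cdot\mid g)\big)\le\mathrm{KL}(\tau_r\|\tau_{r-1}).
$$

Thus $\mathbb E[\log Z_r\mid\mathcal G_r]\le L\,\mathrm{KL}(\tau_r\|\tau_{r-1})$. Given $\mathcal G_r$, no possible value of $h_r$ is a prefix of another. Their $P_r$-probabilities therefore sum to at most one, which gives $\mathbb E[1/Z_r\mid\mathcal G_r]\le1$.

The function $\log z+1/z-1$ is nonnegative for $z>0$, and it is at least $a-1\ge a/2$ for $z>\Lambda$. Let $I_r$ be the indicator of $Z_r>\Lambda$. Markov's inequality yields

$$
\theta_r:=\mathbb P[I_r=1\mid\mathcal G_r]\le\frac{2L}{a}\,\mathrm{KL}(\tau_r\|\tau_{r-1}).
$$

Set $I_r=\theta_r=0$ for rounds that are not executed. By Lemma 3, every run satisfies

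$$
\sum_r\theta_r\le\frac{2L\kappa}{a}\log2=\frac{Lx^2}{M}\log 2\le2x\log2 .
$$

Since $\mathbb E[2^{I_r}\mid\mathcal G_r]=1+\theta_r\le e^{\theta_r}$, iterated conditioning gives $\mathbb E\prod_r2^{I_r}e^{-\theta_r}\le1$. Hence $\mathbb E\,2^{\sum_rI_r}\le2^{2x}$. With probability at least $1-\delta/3$, we therefore have $\sum_rI_r\le2x+\log_2(3/\delta)$.

An executed round with $I_r=0$ either appends $L$ outcomes or completes the history. There are at most $\lceil M/L\rceil\le x+1$ such rounds. The total is at most $3x+\log_2(6/\delta)\le R_0$. ∎

### 4.3 Preserving the payoff

Fix $\rho\in\mathcal C_0$ and a state $\omega$. For the analysis only, define

$$
V(h)=\operatorname{Tr}\big[E_h(\rho^{\otimes(M-|h|)}\otimes\omega)\big]\in[0,1].
$$

This is the expected payoff of continuing from $h$ on the true state. In particular, $V(h_0)=\mathbb E\operatorname{Tr}(W_{h^{\rm real}}\omega)$, and $V(h)=\sum_op_\rho(o\mid h)V(ho)$ for incomplete $h$. Drawing the next outcome from a model $\tau$ instead produces the drift

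$$
\phi_h(\tau)=\sum_op_\tau(o\mid h)V(ho)-V(h).
$$

The drift has two useful descriptions. It is the expectation of $G_h(\tau)-G_h(\rho)$ in the state $\rho^{\otimes(M-|h|-1)}\otimes\omega$, so

$$
|\phi_h(\tau)|\le\|G_h(\tau)-G_h(\rho)\|.\tag{4}
$$

It also equals $\operatorname{Tr}(A_h\tau)$, where $A_h=\sum_o(V(ho)-V(h))\Pi_o^{(b(h))}$ satisfies $\|A_h\|\le1$. Thus

$$
\phi_h(\tau)^2=\operatorname{Tr}\big[A_h^{\otimes2}\,\tau^{\otimes2}\big].\tag{5}
$$

The first description controls the drift at the sampled histories. The second extends this control to unsampled ones.

**Lemma 5 (Small drift).** *There are events $\Omega_1\supseteq\dots\supseteq\Omega_M$, with $\Omega_r$ determined by $\mathcal G_r$ and $\mathbb P(\Omega_M)\ge1-\delta/3$, such that on $\Omega_r$, if round $r$ is executed,*

$$
\sum_g\nu_r(g)\,|\phi_g(\tau_r)|\le3\gamma .
$$

*Proof.* Call round $r$ good if it is not executed, or if

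$$
\max_i\|\widehat G_i-G_{g_i}(\rho)\|\le\gamma
\quad\text{and}\quad
\Big\|\frac1m\sum_iA_{g_i}^{\otimes2}-\sum_g\nu_r(g)A_g^{\otimes2}\Big\|\le\gamma^2.\tag{6}
$$

Conditional on earlier rounds, the $g_i$ are i.i.d. with law $\nu_r$. Conditional also on the $g_i$, each $\widehat G_i$ is an average of $k$ i.i.d. matrices with mean $G_{g_i}(\rho)$. By (3) and the choices of $k$ and $m$, each condition in (6) fails with probability at most $\delta/(6M)$. Let $\Omega_r$ be the event that rounds $1,\dots,r$ are good. A union bound gives $\mathbb P(\Omega_M)\ge1-\delta/3$.

On $\Omega_r$, the state $\rho$ satisfies every constraint imposed so far, so the set in Step 3 is nonempty. Both $G_{g_i}(\tau_r)$ and $G_{g_i}(\rho)$ are then within $\gamma$ of $\widehat G_i$. By (4), $|\phi_{g_i}(\tau_r)|\le2\gamma$ for all $i$.

The second condition in (6) is an operator-norm bound, so it applies to $\tau_r^{\otimes2}$ even though $\tau_r$ depends on the $g_i$. With (5), it gives

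$$
\sum_g\nu_r(g)\phi_g(\tau_r)^2\le4\gamma^2+\gamma^2 .
$$

Cauchy–Schwarz completes the proof. ∎

*Proof of Proposition 1.* Let $\Delta_r=V(h_r)-V(h_{r-1})$, with $\Delta_r=0$ after the simulation ends. Condition on $\mathcal G_r$. Step 4 reaches a history $g$ with probability at most $Q_r(g)$, and it continues from $g$ only if

$$
Q_r(g)\le\Lambda P_r(g)=\Lambda L_r\nu_r(g).
$$

When it continues, the expected change in $V$ is $\phi_g(\tau_r)$. On $\Omega_r$, Lemma 5 therefore gives

$$
\big|\mathbb E[\Delta_r\mid\mathcal G_r]\big|\le\Lambda L_r\sum_g\nu_r(g)|\phi_g(\tau_r)|\le3\Lambda M\gamma .
$$

The sum $\sum_r\mathbf 1_{\Omega_r^c}\Delta_r$ telescopes from the first bad round onward, so its absolute value is at most $\mathbf 1_{\Omega_M^c}$. Consequently,

$$
\Big|\mathbb E\sum_{r=1}^M\Delta_r\Big|\le3\Lambda M^2\gamma+\frac\delta3=\frac{2\delta}3 .
$$

The left side is the difference between the simulated and real expected payoffs.

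Now stop the simulation after $\lfloor R_0\rfloor$ rounds, and output an arbitrary complete history if it has not ended. By Lemma 4, this changes the expected payoff by at most $\delta/3$. The number of copies is at most $Mmk$, which has the stated form. ∎

### 4.4 From payoffs to tomography

*Proof of Theorem 1.* Let $\zeta$ be the random seed of the given protocol, and let $\widehat\rho(\zeta,h)$ be its estimate. The new protocol draws $\zeta$, applies Proposition 1 with error $\delta/4$ and the payoffs below, and outputs $\widehat\rho(\zeta,h^{\rm sim})$.

If $\mathcal F$ is finite, take $d=|\mathcal F|$. Let $W_h$ be diagonal, with entry $\mathbf 1[d_{\rm tr}(\widehat\rho(\zeta,h),\rho')\le\varepsilon]$ at position $\rho'\in\mathcal F$. Choosing $\omega$ to be the basis state indexed by the true $\rho$ shows that the success probability drops by at most $\delta/4$.

For a general family, let $J=\lceil8\log(4/\delta)\rceil$ and $d=D^{JM}$. Consider $J$ independent runs of the given protocol, with fresh seeds. Let $W_h$ be the POVM element on $JM$ copies for the event that more than half of their estimates lie within $2\varepsilon$ of $\widehat\rho(\zeta,h)$. These runs serve only to define $W_h$ and are never performed.

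Take $\omega=\rho^{\otimes JM}$. By Hoeffding's inequality, more than half of the runs are $\varepsilon$-accurate, except with probability $e^{-J/8}\le\delta/4$. Write $e(h)=d_{\rm tr}(\widehat\rho(\zeta,h),\rho)$. The triangle inequality gives

$$
\mathbf 1[e(h)\le\varepsilon]-\frac\delta4\ \le\ \operatorname{Tr}(W_h\omega)\ \le\ \mathbf 1[e(h)\le3\varepsilon]+\frac\delta4 .
$$

Apply Proposition 1 and average over $\zeta$ to obtain

$$
\mathbb P[e(h^{\rm sim})\le3\varepsilon]\ge\mathbb P[e(h^{\rm real})\le\varepsilon]-\frac{3\delta}4\ge1-\eta-\delta .
$$

Finally, $\log d=O(nM\log(4/\delta))$, so the copy bound holds for a suitable $C_0$. ∎

## 5 Round Lower Bound

We return to the family (2), with independent uniform keys. A global measurement could open a lock in one register and use the result in the next register of the same copy. However, each register holds only one stage per copy, so such a chain breaks almost immediately. We first make this precise for one shot, and then for a whole protocol.

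To *erase* a lock is to replace it by $2^{-w}I$. Let $\rho_{\mathbf z}^{[u]}$ be the state (2) with all locks of stages $t>u$ erased. It depends only on $z_1,\dots,z_u$.

**Lemma 6 (One shot sees at most two new stages).** *Let $0\le u\le T-2$. Fix $z_1,\dots,z_u$ and a POVM $b$. Averaging over the remaining keys,*

$$
\mathbb E\,\mathrm{TV}_b\big(\rho_{\mathbf z},\rho_{\mathbf z}^{[u+2]}\big)\le q\,3^{-\ell}.
$$

*Proof.* Both states are uniform mixtures over the labels of the $q$ registers. By convexity, it suffices to prove the bound with all labels fixed. Each register then holds one lock, whose stage we call *active*.

Since $K\ge2$, any three consecutive stages include two from the same register. Hence some $v\in\{u+1,u+2,u+3\}$ is not active, where an index above $T$ counts as inactive.

Starting from either state, erase the active locks of stages $t>v$ that are still present, in increasing order of $t$. Because $v-1\le u+2$, both sequences end at the same state. Each has at most $q$ steps.

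Consider the step that erases stage $t$. Its key $z_{t-1}$ is among the random keys, since $t-1\ge v>u$. This key occurs only in stages $t-1$ and $t$, and stage $t-1$ is inactive or already erased. After conditioning on all other keys, the message of the lock and the rest of the state are fixed. Lemma 1 bounds the expected distance for this step by $\frac12\,3^{-\ell}$. Sum over the at most $2q$ steps. ∎

**Lemma 7 (The end of the trail stays hidden).** *Every protocol with arbitrary single-copy POVMs, at most $N$ copies, and $R\le T/4$ rounds satisfies*

$$
\mathbb P\big[d_{\rm tr}(\widehat\rho,\rho_{\mathbf z})\le1/4\big]\le(Nq+4)\,3^{-\ell}.
$$

*Proof.* Consider an ideal experiment in which the copies measured in round $r$ are in state $\rho_{\mathbf z}^{[2r]}$. In this experiment, condition on $z_1,\dots,z_{2r-2}$, the private randomness, and the data from rounds before $r$. The settings for round $r$ are then fixed, and the remaining keys are still independent and uniform. Thus Lemma 6, with $u=2r-2$, applies to each shot of round $r$.

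Run the real and ideal experiments with the same keys and private randomness, coupling each shot optimally until the first disagreement. The probability of a disagreement is at most the expected sum of the one-shot distances in the ideal experiment. This is at most $Nq\,3^{-\ell}$.

It remains to bound the success probability in the ideal experiment. On the last register, define the projector

$$
\Phi_{\mathbf z}=\sum_{j:\,t(q,j)>2R}\ \sum_{c=1}^{64}|j,c\rangle\langle j,c|\otimes\Gamma_{z_{t(q,j)-1},\,s_c(z_{t(q,j)})}.
$$

The outer sum has $\min\{K,T-2R\}\ge K/2$ terms, so $\operatorname{Tr}(\Phi_{\mathbf z}\rho_{\mathbf z})\ge1/2$. Success therefore requires $\operatorname{Tr}(\Phi_{\mathbf z}\widehat\rho)\ge1/4$.

For $t>2R$, the key $z_t$ is independent of $(\widehat\rho,z_{t-1})$ in the ideal experiment. The message $s_c(z_t)$ is uniform over $3^\ell$ values, and projectors with the same key and different messages are orthogonal. Hence

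$$
\mathbb E_{z_t}\Gamma_{z_{t-1},s_c(z_t)}\preceq3^{-\ell}I .
$$

Summing over the orthogonal labels gives $\mathbb E\operatorname{Tr}(\Phi_{\mathbf z}\widehat\rho)\le3^{-\ell}$. By Markov's inequality, the ideal success probability is at most $4\cdot3^{-\ell}$. ∎

*Proof of Theorem 2.* Choose

$$
\ell=\lceil2\log_2N\rceil,\qquad
q=\Big\lfloor\min\Big\{\frac n{65\ell},\frac M{5120}\Big\}\Big\rfloor,\qquad
K=\Big\lfloor\sqrt{\frac M{1280q}}\Big\rfloor .
$$

Since $65\ell\le195\log_2N\le n$ and $M\ge5120$, we have $q\ge1$ and $K\ge2$. Also $64K\le M\le2^\ell$, so (1) holds. Because $1280qK^2\le M$, Lemma 2 proves the first statement. It also shows that distinct indices give distinct states, so uniform keys give a uniform member of the family.

For the second statement, use $\lfloor y\rfloor\ge y/2$ for $y\ge1$ to obtain

$$
\frac T4=\frac{qK}4\ge\frac18\sqrt{\frac{qM}{1280}}\ge c_0\min\Big\{M,\sqrt{\frac{nM}{\log N}}\Big\}
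$$

for a universal $c_0>0$. We have $3^\ell\ge N^3$ and $Nq+4\le N^2$. Lemma 7 therefore bounds the success probability by $1/N$. ∎

*Proof of Corollary 1.* The lower bound follows from Theorem 2 with $\varepsilon=0$.

For the upper bound, the original protocol has at most $M$ rounds. Next, choose $C_1$ so that $N\ge(12nM)^{2C_0}$ throughout the stated range. Apply Theorem 1 with $\kappa=n$, $\delta=1/12$, and $\Lambda=N^{1/(2C_0)}\ge e^2$. The resulting protocol has at most $N$ copies and $O(1+\sqrt{nM/\log N})$ rounds. This step needs no upper bound on $N$. When $N\le2^{n/200}$, we have $nM/\log N\ge1$, and the additive constant is absorbed. ∎

## 6 Discussion and Future Directions

The prefix/tree family of [1] shows that a trail of breadcrumbs can make feedback exponentially valuable. Corollary 1 determines how long such a trail can be. In the stated range of budgets, the answer is the same for local Pauli bases and for arbitrary single-copy measurements, and separable states attain it.

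The simulation is not specific to tomography. With $d=1$, Proposition 1 preserves the acceptance probability of any adaptive test up to $\delta$, so the same round bound applies to decision problems.

Three limitations suggest further work. First, the polynomial overhead in Theorem 1 is large and has not been optimized. We do not know the worst-case number of rounds when $N$ is close to $M$. Second, the simulation manipulates exponentially large matrices, so it leaves open whether computationally efficient learners can need more rounds. Third, the factor of three in accuracy is absent for exact identification, and it can be removed at polynomial cost when $\log|\mathcal F|$ is polynomial. Whether some loss is necessary for general families remains open.
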